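# Asymmetries over the Reals: The Exact Complexity of Fooling Euclidean Counter-Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Counter-Attack (CA) flags an input when an exact attack finds a differently classified point nearby. For finite-precision inputs, Marro and Lombardi showed that running CA on a ReLU network is in $NP$, while fooling it is $\Sigma_2^P$-complete. We determine what happens for real inputs.

In the $L_1$ and $L_\infty$ norms, fooling remains in $\Sigma_2^P$. In the Euclidean norm, running CA remains in $NP$, but the exact fooling problem is complete for $\exists\mathbb R^{NP}$, the existential theory of the reals with a SAT oracle. One hidden layer suffices. The $\Sigma_2^P$ bound therefore extends to this case if and only if $\exists\mathbb R\subseteq\Sigma_2^P$. For axis-aligned decision trees, Euclidean CA runs in polynomial time and fooling it is $\exists\mathbb R$-complete.

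We also prove an unconditional bound. In dimension $n$, the inputs that fool Euclidean CA can have nonempty interior while every rational one needs $2^{\Omega(n)}$ bits. The exponent is optimal up to a constant factor.

# 1 Introduction

Marro [10] introduced Counter-Attack to reverse the computational advantage of attackers over defenders. The defender searches for one differently classified point near the submitted input. The attacker must find an input whose entire neighborhood is misclassified. The second task is $\Sigma_2^P$-complete for the $L_\infty$ norm [10], and Marro and Lombardi [11] extended this result to every $L_p$ norm. They also observed that the gap between evaluating and attacking a model cannot exceed one level of the polynomial hierarchy.

These upper bounds guess an input bit by bit, so they assume that inputs have short representations. Solver-based attacks, however, usually treat inputs as real vectors. For ordinary attacks the distinction does not affect membership in $NP$. We ask whether the precision assumption is equally dispensable for fooling CA.

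The answer depends on the norm:

| Norm and model, real inputs | Running CA | Fooling CA |
|---|---|---|
| $L_1$ or $L_\infty$, ReLU networks | in $NP$ | in $\Sigma_2^P$ |
| $L_2$, axis-aligned decision trees | in $P$ | $\exists\mathbb R$-complete (Theorem 1) |
| $L_2$, ReLU networks | in $NP$ | $\exists\mathbb R^{NP}$-complete (Theorem 2) |

The first row follows directly from a theorem of Sontag. The two completeness results are our main contribution. Their lower bounds hold however the classifier resolves ties, and even if the attacker's budget is within a factor $1+\eta$ of the radius checked by CA.

Theorem 3 gives an unconditional counterpart. Whenever an ordinary adversarial example exists, there is one with polynomially many bits. An example that fools Euclidean CA can require exponentially many.

All our lower bounds concern exact radii. If CA can still be fooled after increasing its radius and decreasing the budget by $\lambda>0$, rounding gives a fooling example for the original radii. Its length is polynomial in the instance size and $\log(1/\lambda)$.

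# 2 Preliminaries

## 2.1 Background and Related Work

### 2.1.1 Counter-Attack

The closest earlier results are Theorem 2 of [10] and its extension in Section 4.2 of [11], whose two-radius formulation we adopt. The same geometric problem appears in robust counterfactual explanations, for which Maragno et al. [9] give optimization methods on trees and networks.

### 2.1.2 Real Complexity in Machine Learning

Training neural networks is $\exists\mathbb R$-complete [2, 5], and reachability is $\exists\mathbb R$-hard for many nonlinear activations [17]. Wurm [18] studies security properties that quantify over network parameters. In our setting the model is fixed and its decision regions are polyhedral. Only inputs are quantified, and the norm is the only source of curvature.

It is known that $NP\subseteq\exists\mathbb R\subseteq PSPACE$ [6, 14], and a recent preprint places $\exists\mathbb R$ in the counting hierarchy [13]. To our knowledge, containment in the polynomial hierarchy is open.

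### 2.1.3 Techniques

Miltzow and Schmiermann [12] showed how convexly and concavely curved constraints combine to give $\exists\mathbb R$-hardness. Here the attacker's budget supplies one convex constraint and CA supplies the concave ones. Creating tiny tolerances by repeated squaring is standard [15]. Our upper bound replaces a real vector by a short integer vector with the same sign pattern, in the spirit of Fournier and Koiran [7].

## 2.2 Formalization

Unless stated otherwise, $\|\cdot\|$ is the Euclidean norm and $B(x,\varepsilon)$ is a closed ball in $\mathbb R^n$. All weights, thresholds, starting points and radii are rational. A ReLU classifier returns the index of its largest output, with a fixed priority order for ties. Each node of a decision tree compares one coordinate with a threshold.

**Definition 1 (Fooling Example).** *CA flags $x'$ if $f$ is not constant on $B(x',\varepsilon)$. Given a starting point $x$, a budget $\varepsilon'$ and a class $c\ne f(x)$, a fooling example is a point $x'\in B(x,\varepsilon')$ such that $f=c$ throughout $B(x',\varepsilon)$.*

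The class $\exists\mathbb R$ consists of the languages reducible in polynomial time to the truth of existential sentences about polynomial inequalities over $\mathbb R$.

**Definition 2.** *A language $\mathcal L$ is in $\exists\mathbb R^{NP}$ if there are $A\in\exists\mathbb R$, $A'\in coNP$ and a polynomial $\rho$ such that*

$$s\in\mathcal L\iff\exists u\in\{0,1\}^{\rho(|s|)}.\ (s,u)\in A\cap A'.$$

This captures verification with a real witness and a Boolean SAT oracle. The string $u$ records the oracle transcript, $A$ checks the computation and the positive answers, and $A'$ checks the negative answers. See [8] for oracle versions of real classes. The class contains both $\exists\mathbb R$ and $\Sigma_2^P$.

We use four published results.

* **Fact 1 [1].** Solvability over $[1/2,2]$ of systems of equations $x=1$, $x+y=z$ and $xy=1$ is $\exists\mathbb R$-complete.
* **Fact 2 [4, 15].** A bounded semialgebraic set, defined by a quantifier-free formula of length $s$ with polynomials of bounded degree, lies within distance $2^{2^{\mathrm{poly}(s)}}$ of the origin.
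* **Fact 3 [3].** A nonempty subset of $\mathbb R^n$ defined by any finite number of strict inequalities of degree at most two, with $\nu$-bit integer coefficients, contains a rational point of length $\nu2^{O(n)}$.
* **Fact 4 [16].** For Boolean combinations of rational linear inequalities over $\mathbb R$, truth of $\exists$ sentences is in $NP$ and truth of $\exists\forall$ sentences is in $\Sigma_2^P$.

Graphs of ReLU networks, $L_1$ balls and $L_\infty$ balls have short descriptions of this last kind, using auxiliary variables for node values and absolute values. Fact 4 thus gives the first row of the table.

# 3 Complexity Analysis

## 3.1 Preliminaries

### 3.1.1 Separable Systems

A *separable system* $\Phi$ is a list of inequalities $\ell(\xi,\xi^2)\ge0$, where $\xi^2$ is the vector of squares. Each $\ell$ is affine, has integer coefficients of absolute value at most 4, and involves at most four of the variables $\xi_a$. The list always includes $0\le\xi_a\le1$. Equations are written as two inequalities. A *$\beta$-solution* makes every left-hand side at least $-\beta$.

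Let $SEP$ be the set of solvable separable systems. An instance of $SEP^\forall$ consists of:

* a separable system $\Phi$ containing $\xi_a^2=\xi_a$ for all $a$ in a designated set $I$;
* a 3CNF formula $\psi(v,Y)$, with $v$ indexed by $I$.

It is accepted if $\Phi$ has a solution for which $\psi(\xi_I,\cdot)$ is unsatisfiable.

**Lemma A.** *$SEP$ is $\exists\mathbb R$-hard, and $SEP^\forall$ is $\exists\mathbb R^{NP}$-hard.*

*Proof.* Call the equations $4\xi_a=1$, $\xi_a+\xi_b=\xi_c$ and $\xi_a^2=\xi_b$ *basic*. Divide the variables in Fact 1 by four. An inversion becomes

$$(\xi_a+\xi_b)^2=\xi_a^2+\xi_b^2+2(1/4)^2.$$

In a solution, all intermediate values lie in $[0,1]$. Introduce variables for them, and slack variables for $1/8\le\xi_a\le1/2$. This shows that solving basic equations over $[0,1]$ is $\exists\mathbb R$-hard.

Now take $A,A'$ from Definition 2 and an input $s$. Membership of $(s,u)$ in $A$ reduces to a set $E(s,u)$ of basic equations in $m$ variables, where $m$ depends only on $|s|$.

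Let $\Phi$ have these $m$ variables, Boolean variables for $u$, and a Boolean variable $v_e$ for each of the $O(m^3)$ possible basic equations $g_e=0$. Impose $\pm g_e\le3(1-v_e)$. This enforces the equation when $v_e=1$ and is vacuous when $v_e=0$.

By the Cook–Levin theorem, we can construct $\psi$ so that it is satisfiable exactly when $(s,u)\notin A'$ or $(v_e)_e$ is not the indicator vector of $E(s,u)$. Then $(\Phi,\psi)\in SEP^\forall$ if and only if $s\in\mathcal L$. □

Write $\theta_L=2^{-2^{L+1}}$.

**Lemma B.** *Given $\Phi$, one can compute a polynomially bounded $L\ge2$ with the following property. After any subset of the variables is fixed to Boolean values by additional equations, the system has a solution whenever it has a $\theta_L$-solution.*

*Proof.* Suppose that the resulting system has no solution. Consider

$$\{(\xi,u):u\ge1,\ u\,\ell(\xi,\xi^2)\ge-1\text{ for every }\ell\}.$$

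Here $\xi\in[-1,2]^m$, and $u$ is bounded by compactness. Fact 2 gives $u<1/\theta_L$ for a polynomially bounded $L$, which excludes a $\theta_L$-solution. □

### 3.1.2 Distance Systems

We now express a separable system using one upper bound and many lower bounds on distances.

Given $\Phi$ and $L\ge2$, append variables $\tau_0,\dots,\tau_L$ with $4\tau_0=1$ and $\tau_{i+1}=\tau_i^2$. Call the result $\Phi_L$. Its solutions have $\tau_i=\theta_i$.

**Coordinates** Each variable of $\Phi_L$ receives two *blocks* $P_a,P'_a\in\mathbb R^7$. Let $k$ be the number of blocks. The vector $p$ consists of all blocks and one further coordinate $t$. We decode it by

$$\xi_a=P_{a,1}/2,\qquad \sigma_a=1-P_{a,2}.$$

The intended values, for which $\sigma_a=\xi_a^2$, are

$$P_a=(2\xi_a,\,1-\xi_a^2,\,s_a,\,0,0,0,0),\qquad P'_a=(0,\,1+\xi_a^2,\,s_a,\,0,0,0,0),\tag{3.1}$$

with $s_a=\sqrt{4-(1+\xi_a^2)^2}$. Both blocks then have norm 2. In general, let $e_j$ be the squared norm of block $j$ minus 4.

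**Linear Requirements** List the following as affine inequalities $\ell(p)\ge0$:

* $P'_{a,1}=0$, $\ P_{a,2}+P'_{a,2}=2$, $\ P_{a,3}=P'_{a,3}$ and $P_{a,3}\ge0$;
* the last four coordinates of every block are zero;
* all inequalities of $\Phi_L$, with $\sigma$ substituted for $\xi^2$.

For each $\ell$, let $J_\ell$ contain the blocks that it involves and one other block.

**Constraints** Impose

$$e_j\ge0\quad\text{for every block }j,\tag{3.2}$$

$$\sum_{j\in J_\ell}e_j+12\ell(p)+t^2+2t\ge0\quad\text{for every }\ell,\tag{3.3}$$

$$e_{j^*}+12\tau_L+t^2-60002\,t\ge0,\tag{3.4}$$

$$\sum_je_j+t^2\le2t.\tag{3.5}$$

Here $j^*$ is the block from which $\tau_L$ is decoded. Inequality (3.5) says that

$$\|p-b\|^2\le R,\tag{3.6}$$

where $R=4k+1$ and $b$ is the unit vector of coordinate $t$.

**A Common Right-Hand Side** Completing squares turns each of (3.2)–(3.4) into $\|p_S-a\|^2\ge K_0$, where $p_S$ is the restriction of $p$ to a set $S$ of coordinates. The entries of $a$, the size of $S$ and $K_0$ are integers bounded by absolute constants. Let $K$ be a positive integer constant bounding every $K_0$.

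Each constraint contains a block whose last four coordinates $d$ do not occur linearly in (3.2)–(3.4). By the four-square theorem, choose $\alpha\in\mathbb Z^4$ with $\|\alpha\|^2=K-K_0$. Replace the constraint by two copies, adding $2\langle\alpha,d\rangle$ and $-2\langle\alpha,d\rangle$ to its left-hand side. The copies imply the original by averaging, and agree with it when $d=0$. All constraints now have the form

$$\|p_{S_i}-a_i\|^2\ge K.\tag{3.7}$$

We call (3.6)–(3.7) the *distance system*. A vector $p$ is *well placed* if its coordinates lie in $[0,3]$ and $p_j\le a_{i,j}$ whenever $a_{i,j}>0$.

**Lemma C.**

*(a) If $\xi^*$ solves $\Phi_L$, some well-placed $p$ satisfies the distance system strictly and decodes to within $1/100$ of $\xi^*$ in each coordinate.*

*(b) If $p$ satisfies the distance system, it decodes to a $\beta$-solution of $\Phi_L$, where $0\le\beta=50t\le\theta_L/97$. Moreover, $R-\|p-b\|^2\le2t$ and $\theta_L/2\le\tau_L\le2\theta_L$.*

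*Proof.* (a) Use (3.1) and $t=\theta_L/30001$. Inequalities (3.3)–(3.5) are strict. Scaling all blocks by a factor slightly above 1 makes (3.2) strict as well.

In the first three coordinates of a block, every $a_{i,j}$ is a multiple of 3. The other block coordinates of $p$ vanish, and the only positive offset in coordinate $t$ is 30001. Hence $p$ is well placed.

(b) By (3.2) and (3.5), we have $0\le t\le2$ and $0\le e_j\le\min(2t,1)$. Thus every block has norm at most 3, and $R-\|p-b\|^2\le2t$. Combining (3.3) with (3.5) gives $\ell(p)\ge-t/3$ for every linear requirement.

Put $P''_a=(0,1+\sigma_a,P_{a,3},0,0,0,0)$. Then $\|P''_a-P'_a\|\le t$, so their squared norms differ by at most $6t+t^2\le8t$. If $d$ denotes the last four coordinates of $P_a$, then

$$\|P_a\|^2-\|P''_a\|^2=4(\xi_a^2-\sigma_a)+\|d\|^2,\qquad\|d\|^2\le t.$$

The squared norms of $P_a$ and $P'_a$ differ by at most $2t$. It follows that $|\xi_a^2-\sigma_a|\le3t$. Each inequality of $\Phi_L$ is therefore violated by at most $t/3+48t\le\beta$.

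Next, (3.4) and (3.5) give $\tau_L\ge5000t=100\beta$. Since $\tau_L\le3/2$, we have $\beta\le0.015$. We claim that $|\tau_i-\theta_i|\le3\beta$ for every $i$. This holds for $i=0$, and the inductive step is

$$|\tau_{i+1}-\theta_{i+1}|\le\beta+3\beta(1/2+3\beta)\le3\beta.$$

Consequently $100\beta\le\theta_L+3\beta$, which yields the remaining assertions. □

### 3.1.3 Radii

Our classifiers take inputs $(p,y,z,w)$. The vector $z$ has a coordinate $z_i$ for each constraint (3.7), and $w$ is a scalar. The vector $y$ and an additional coordinate $z_0$ are used only for networks.

For an integer $T\ge K+R$, put $U=T+1$ and

$$\varepsilon=T+\frac K{4T},\qquad h=T-\frac K{4T},\qquad\varepsilon'=U+\frac R{4U},\qquad D=U-\frac R{4U}.$$

Then

$$\varepsilon^2=h^2+K,\qquad\varepsilon'^2=D^2+R,\qquad\sqrt R<h<\varepsilon<D<\varepsilon'\le\varepsilon+2.$$

Taking $T\ge2/\eta$ ensures $\varepsilon'\le(1+\eta)\varepsilon$. The starting point is $x_s=(b,0,0,D)$ and the target class is 0.

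**Lemma D.** *Suppose that a binary classifier satisfies:*

1. *every input with $w>\varepsilon$ has class 1;*
2. *for each constraint $i$, every input with $p_{S_i}=a_i$, $|z_i|=h$, $|z_j|<h$ for $j\ne i$, and $w\le0$ is a limit of inputs of class 1.*

*Then, in every fooling example, $p$ satisfies the distance system, $w\le0$, and $\|y\|^2+\|z\|^2\le R-\|p-b\|^2$.*

*Proof.* The first condition forces $w\le0$. The budget then gives $\|p-b\|^2+\|y\|^2+\|z\|^2\le R$. In particular, every $|z_j|<h$.

Replace $p_{S_i}$ by $a_i$, and $z_i$ by the nearer of $\pm h$. By the second condition, the resulting point is at distance at least $\varepsilon$. Therefore

$$h^2+K\le\|p_{S_i}-a_i\|^2+(h-|z_i|)^2\le\|p_{S_i}-a_i\|^2+h^2.\qquad\square$$

Conversely, for $p$ from Lemma C(a), define its *lift* as $\hat x=(p,0,0,-\lambda)$. We choose $\lambda>0$ small enough that $\|\hat x-x_s\|<\varepsilon'$.

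## 3.2 Running CA is in $NP$

Let $\Lambda(x)\in\mathbb R^M$ list the monomials of degree at most two in $x$, including 1.

**Lemma E.** *Fix a ReLU classifier $f$, a class $c$ and a radius $\varepsilon$. There is a family of certificates of polynomial length such that, for every real $x$, the ball $B(x,\varepsilon)$ meets $\{f\ne c\}$ if and only if $\Lambda(x)$ satisfies some certificate. Each certificate can be validated in polynomial time and specifies a polynomial-time computable conjunction of homogeneous integer linear inequalities.*

*Proof.* Fix the signs of all pre-activations and all differences between outputs. This defines a cell $Q$ by strict and weak linear inequalities of polynomial length. The classifier is constant on $Q$, and linear programming decides whether $Q$ is nonempty.

Let $Q$ be nonempty and have a class other than $c$. The point of $\overline Q$ nearest to $x$ is unique. It is the orthogonal projection $\pi(x)$ onto the affine subspace defined by the inequalities tight at that point. Thus the ball meets $Q$ exactly when, for some subspace defined by tight inequalities, either

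$$\pi(x)\in Q\ \text{ and }\ \|x-\pi(x)\|^2\le\varepsilon^2,$$

or

$$\pi(x)\in\overline Q\ \text{ and }\ \|x-\pi(x)\|^2<\varepsilon^2.$$

A certificate names the cell, the subspace and the alternative. The map $\pi$ is affine and computable by rational linear algebra. After clearing denominators, all conditions have the required form. □

For rational $x$, taking $c=f(x)$ shows that running CA is in $NP$. It also gives an adversarial example of polynomial length. In the first alternative, use $\pi(x)$. In the second, move from $\pi(x)$ by a step $2^{-\mathrm{poly}}$ towards a short rational point of $Q$.

## 3.3 Fooling CA on Decision Trees is $\exists\mathbb R$-Complete

### 3.3.1 Definition of $T\text{-}CCA_{\mathbb R}$

The language $T\text{-}CCA_{\mathbb R}$ consists of the tuples $\langle x,\varepsilon,\varepsilon',c,f\rangle$ that admit a fooling example, where $f$ is a decision tree.

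**Theorem 1.** *Euclidean CA runs in polynomial time on decision trees, while $T\text{-}CCA_{\mathbb R}$ is $\exists\mathbb R$-complete. For every fixed $\eta>0$, hardness holds with two classes, with $\varepsilon'\le(1+\eta)\varepsilon$, and under any treatment of ties.*

### 3.3.2 $T\text{-}CCA_{\mathbb R}\in\exists\mathbb R$

Each reachable leaf defines a box, possibly with some faces removed. The nearest point of its closure is found by clipping each coordinate. A ball meets the box exactly when this point is at distance less than $\varepsilon$, or is at distance $\varepsilon$ and belongs to the box.

Checking all leaves runs CA in polynomial time. Introducing variables for $x'$ and its clipped copies expresses the existence of a fooling example as an existential sentence of polynomial length.

### 3.3.3 $T\text{-}CCA_{\mathbb R}$ is $\exists\mathbb R$-Hard

Given $\Phi$, choose $L$ by Lemma B and construct the distance system.

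**Definition of $f$** The root returns 1 if $w\ge\varepsilon$. Otherwise, the tree looks for the first $i$ with $z_i\ge h$ or $z_i\le-h$, and returns 0 if there is none. For that $i$, it returns 1 exactly when, for every $j\in S_i$,

$$p_j\ge a_{i,j}\ \text{ if }a_{i,j}>0,\qquad p_j\le a_{i,j}\ \text{ if }a_{i,j}\le0.\tag{3.8}$$

There are constantly many nodes per constraint. Any comparison may be made strict without affecting the proof. Set $q(\Phi)=\langle x_s,\varepsilon,\varepsilon',0,f\rangle$.

**Lemma 1.1.** $\Phi\in SEP\implies q(\Phi)\in T\text{-}CCA_{\mathbb R}$.

*Proof.* Take the lift $\hat x$ of the vector in Lemma C(a). Class 1 is contained in the union of $\{w\ge\varepsilon\}$ and the closed boxes given by (3.8) and $\pm z_i\ge h$.

The half-space is at distance $\varepsilon+\lambda$ from $\hat x$. Since $p$ is well placed, the squared distance to either box for constraint $i$ is $h^2+\|p_{S_i}-a_i\|^2>\varepsilon^2$. Thus $\hat x$ and all sufficiently close points are fooling examples. □

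**Lemma 1.2.** $q(\Phi)\in T\text{-}CCA_{\mathbb R}\implies\Phi\in SEP$.

*Proof.* The tree satisfies both conditions of Lemma D. A fooling example therefore gives a $\theta_L$-solution by Lemma C(b), and an exact solution exists by Lemma B. □

The construction takes polynomial time, so Lemma A completes the proof of Theorem 1.

## 3.4 Fooling CA on ReLU Networks is $\exists\mathbb R^{NP}$-Complete

### 3.4.1 Definition of $CCA_{\mathbb R}$

Define $CCA_{\mathbb R}$ in the same way, with $f$ a ReLU classifier of arbitrary depth.

**Theorem 2.** *$CCA_{\mathbb R}$ is $\exists\mathbb R^{NP}$-complete. For every fixed $\eta>0$, hardness holds with one hidden layer, two classes and $\varepsilon'\le(1+\eta)\varepsilon$, under any treatment of ties.*

### 3.4.2 $CCA_{\mathbb R}\in\exists\mathbb R^{NP}$

A Boolean oracle cannot receive a real fooling example. We give it a short integer substitute for $\Lambda(x')$.

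Let $\nu\ge1$ bound the bit length of the coefficients in Lemma E. Let $\mathcal A$ contain all integer vectors in $\mathbb R^M$ with entries of at most $\nu$ bits. Call $V_1,\dots,V_m$ *compatible* if there are no $a\in\mathcal A$ and $i,j$ with $\langle a,V_i\rangle>0>\langle a,V_j\rangle$. Compatibility is in $coNP$.

For compatible vectors and positive numbers $\lambda_i$,

$$\operatorname{sign}\Big\langle a,\sum_i\lambda_iV_i\Big\rangle=\operatorname{sign}\Big\langle a,\sum_iV_i\Big\rangle\qquad(a\in\mathcal A).\tag{3.9}$$

Every nonzero $W\in\mathbb R^M$ is a positive combination of at most $M$ compatible integer vectors of polynomial length. To see this, consider the polyhedral cone

$$\{V:\operatorname{sign}\langle a,V\rangle\in\{0,\operatorname{sign}\langle a,W\rangle\}\text{ for all }a\in\mathcal A\}.$$

It contains $W$, and it is pointed because $\mathcal A$ contains the coordinate vectors. By Carathéodory's theorem, $W$ is a positive combination of at most $M$ extreme rays. Each ray is determined by $M-1$ independent equations from $\mathcal A$, so Cramer's rule gives it a short integer generator. Vectors in this cone are compatible.

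In Definition 2, let $u$ encode such a list. We check:

* in $\exists\mathbb R$, that $\Lambda(x')=\sum_i\lambda_iV_i$ for some $x'\in B(x,\varepsilon')$ and $\lambda_i>0$;
* in $coNP$, that the list is compatible and $\sum_iV_i$ satisfies no certificate from Lemma E.

By (3.9), a list passing both checks exists exactly when a fooling example exists.

### 3.4.3 $CCA_{\mathbb R}$ is $\exists\mathbb R^{NP}$-Hard

Take an instance $(\Phi,\psi)$ of $SEP^\forall$, where $Y$ has $r\ge1$ variables. Choose $L$ by Lemma B and put

$$\gamma=\frac1{40r},\qquad\kappa=\frac\gamma{100},\qquad\omega=\frac\kappa{20},\qquad\delta=\frac1{200\varepsilon}.$$

Choose $T$ to be at least a sufficiently large absolute constant times $R+r$. We encode $Y_j$ by $y_j/\gamma$. Literals have the affine values $\xi_a$, $1-\xi_a$, $y_j/\gamma$ and $1-y_j/\gamma$.

**Gates** A *gate* has an affine function $\zeta$ and a list of *tests*. Each test consists of one or two affine forms in $(p,y)$. Every gate includes the test $\{0\}$. We use the following gates:

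| Gate | $\zeta$ | Additional tests |
|---|---|---|
| Start | $w-\varepsilon$ | None |
| Constraint $i$, both signs | $\pm z_i-h$ | $\{\kappa(p_j-a_{i,j})\}$ and $\{-\kappa(p_j-a_{i,j})\}$ for each $j\in S_i$ |
| Formula, both signs | $\pm z_0-(\varepsilon-\delta)$ | $\{\kappa(\text{sum of literal values}-0.9)\}$ for each clause, and $\{-\kappa y_j/\gamma,\ \kappa(y_j/\gamma-1)\}$ for each $j$ |

Every form in a test has gradient of norm at most $1/10$.

**Definition of $f$** Let $\operatorname{ramp}(u)=ReLU(1+u/\omega)-ReLU(u/\omega)$. A gate with $N$ tests has value

$$H=\frac1N\left(\frac{ReLU(\zeta)}\omega+\sum_{\text{tests}}\ \sum_{g\text{ in the test}}\operatorname{ramp}(\zeta+g)\right)\ge0.$$

The function $F=\sum_{\text{gates}}H-1$ is a network with one hidden layer. Let $f=1$ where $F>0$ and $f=0$ where $F<0$, with arbitrary ties. Set $q(\Phi,\psi)=\langle x_s,\varepsilon,\varepsilon',0,f\rangle$.

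**Lemma 2.1.**

*(a) If $\zeta>0$ and every test of the gate has a nonnegative form, then $F>0$.*

*(b) If $\zeta<\omega$ and $H\ge1$, then $\zeta\ge0$ and every test has a form $g\ge-2\zeta$.*

*Proof.* In (a), each test contributes at least 1 and $ReLU(\zeta)>0$. Hence $H>1$.

For (b), the forms of a two-form test sum to $-\kappa=-20\omega$. Their ramps cannot both be positive when $\zeta<\omega$, so every test contributes at most 1. Since $H\ge1$, every test must then contribute at least $1-ReLU(\zeta)/\omega>0$. It therefore has a form with $\zeta+g\ge-ReLU(\zeta)$. The test $\{0\}$ forces $\zeta\ge0$, and the claim follows. □

Part (a) verifies both conditions of Lemma D.

**Lemma 2.2.** $(\Phi,\psi)\in SEP^\forall\implies q(\Phi,\psi)\in CCA_{\mathbb R}$.

*Proof.* Choose a solution with Boolean part $v$ such that $\psi(v,\cdot)$ is unsatisfiable. Let $p$ be given by Lemma C(a), with lift $\hat x$. Suppose that $F\ge0$ at $\hat x+\Delta$, where $\|\Delta\|\le\varepsilon$.

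We first show that at most one gate is positive there. At $\hat x$, every gate has $\zeta\le-\varepsilon+1$, and all test forms are bounded by an absolute constant. A gate that is positive at $\hat x+\Delta$ has a form with $\zeta+g>-\omega$ at that point. Hence

$$\langle\nabla\zeta,\Delta\rangle\ge0.9\varepsilon-O(1)>0.8\varepsilon.$$

For distinct gates, the unit vectors $\nabla\zeta$ are orthogonal or opposite. This inequality can therefore hold for only one gate, which must have $H\ge1$.

Throughout the ball, $\zeta\le\max(\varepsilon-h,\delta)<\omega$. Thus Lemma 2.1(b) applies, and there are three cases.

* *Start gate.* We would have $w\ge\varepsilon$, which is impossible in the ball.

* *Constraint gate.* Let $p'$ be the first component of $\hat x+\Delta$. The tests give $\|p'_{S_i}-a_i\|_\infty\le2\zeta/\kappa$. Therefore

$$\begin{aligned}\|\Delta\|^2&\ge(h+\zeta)^2+\|p'_{S_i}-p_{S_i}\|^2\\&\ge h^2+\|p_{S_i}-a_i\|^2+2\zeta\left(h-\tfrac2\kappa\|p_{S_i}-a_i\|_1\right)\\&\ge h^2+\|p_{S_i}-a_i\|^2.\end{aligned}\tag{3.10}$$

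  The last step uses $\|p_{S_i}-a_i\|_1=O(1)$ and the choice of $T$. The final expression exceeds $\varepsilon^2$, a contradiction.

* *Formula gate.* Since $\zeta\ge0$, the displacement outside coordinate $z_0$ has norm at most $\sqrt{2\varepsilon\delta}=1/10$. Each decoded $\xi_a$, for $a\in I$, is therefore within $0.1$ of $v_a$.

  We also have $2\zeta/\kappa<0.1$. The tests thus force each $y_j/\gamma$ to be at most $0.1$ or at least $0.9$, and each clause to have value at least $0.8$. Round these coordinates to a Boolean vector $Y$. A clause false under $(v,Y)$ would have value at most $0.3$. Hence $\psi(v,Y)$ is true, a contradiction.

Thus $F<0$ on the closed ball. By continuity, $\hat x$ and all sufficiently close points are fooling examples. □

**Lemma 2.3.** $q(\Phi,\psi)\in CCA_{\mathbb R}\implies(\Phi,\psi)\in SEP^\forall$.

*Proof.* Let $(p,y,z,w)$ be a fooling example. By Lemmas D and C(b), it decodes to a $\beta$-solution with $\beta\le\theta_L/97$, and $\|y\|,\|z\|\le\sqrt{2t}\le1/40$.

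For $a\in I$, the inequality $|\xi_a^2-\xi_a|\le\beta$ places $\xi_a$ within $2\beta$ of a Boolean value $v_a$. Lemma B gives an exact solution of $\Phi$ with Boolean part $v$.

Suppose that $\psi(v,Y)$ is true. Replace $y$ by $\gamma Y$, and $z_0$ by the nearer of $\pm(\varepsilon-\delta/2)$. The squared displacement is at most

$$\frac1{400}+\left(\varepsilon-\frac\delta2\right)^2=\varepsilon^2-\frac1{400}+\frac{\delta^2}4<\varepsilon^2.$$

At the new point, a formula gate has $\zeta=\delta/2>0$. Each of its two-form tests has a zero form, and each clause has value at least $1-6\beta>0.9$. Lemma 2.1(a) assigns this point class 1, contradicting the definition of a fooling example. Hence $\psi(v,\cdot)$ is unsatisfiable. □

The network and radii are computable in polynomial time. Together with Lemma A, this proves Theorem 2.

### 3.4.4 Corollaries

**Corollary 2.1 (Removing the Precision Assumption).** *$CCA_{\mathbb R}\in\Sigma_2^P$ if and only if $\exists\mathbb R\subseteq\Sigma_2^P$. The same equivalence holds for every $\Sigma_j^P$ with $j\ge2$.*

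*Proof.* One direction follows from hardness. For the other, $\Sigma_j^P$ contains $coNP$ and is closed under intersection and polynomially bounded existential quantification. Apply Definition 2. □

**Corollary 2.2 (Unflagged Starting Points).** *For every fixed $\eta>0$, both hardness results also hold when CA accepts the starting point and $\varepsilon'\le(2+\eta)\varepsilon$.*

*Proof.* Use $U=2T+1$. Then $D>2\varepsilon$, so all of $B(x_s,\varepsilon)$ has class 1. Also $\varepsilon'\le2\varepsilon+2$. The remaining arguments are unchanged. □

## 3.5 Fooling CA Can Require Exponential Precision

**Theorem 3.** *The following statements hold for Euclidean CA.*

*(a) For every $L\ge2$, there is an instance of dimension $O(L)$ and length $\mathrm{poly}(L)$ whose fooling examples have nonempty interior, while every rational fooling example has a denominator of at least $2^{2^L}$. The model can be a decision tree or a ReLU network with one hidden layer.*

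*(b) If the fooling examples of a ReLU instance of length $s$ and dimension $n$ have nonempty interior, one of them is rational and has length $\mathrm{poly}(s)\,2^{O(n)}$.*

*(c) Suppose that ties favor the target class. For every $L\ge2$, there is an instance with one hidden layer, dimension $O(L)$ and length $\mathrm{poly}(L)$ whose unique fooling example has a coordinate of algebraic degree $2^L$.*

*Proof.* (a) Apply either construction to the empty system, so that $\Phi_L$ consists only of the squaring chain. For the network, omit $y$, $z_0$ and the formula gates, and set $r=1$.

The proofs of Lemmas 1.1 and 2.2 give nonempty interior. By Lemmas D and C(b), every fooling example has a coordinate $2\tau_L\in[\theta_L,4\theta_L]$. A rational number in this interval has denominator at least $1/(4\theta_L)\ge2^{2^L}$.

(b) By Lemma E, being a fooling example is determined by the signs of finitely many nonzero polynomials of degree at most two, including the budget polynomial. Their coefficients have $\mathrm{poly}(s)$ bits. Choose an interior point where none vanishes, and apply Fact 3 to its sign pattern.

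(c) Start with $2\xi_0=1$ and $\xi_{i+1}^2=\xi_i$ for $0\le i<L$. Build the distance system without the variables $\tau_i$, the coordinate $t$ and inequality (3.4). Thus $b=0$ and $R=4k$.

Inequalities (3.2) and (3.5) now force every $e_j=0$. All linear requirements then hold exactly, and $\sigma=\xi^2$. The unique solution $p$ is therefore given by (3.1).

Construct the network as in (a). Since $\|p\|^2=R$, Lemma D and the budget leave only one possible fooling example, namely this $p$ with $z=0$ and $w=0$.

For this center, the proof of Lemma 2.2 gives $F<0$ on the open ball, because the last expression in (3.10) is at least $\varepsilon^2$. Hence $F\le0$ on the closed ball, and the tie rule makes the point a fooling example. Its coordinate $2\xi_L=2\cdot2^{-1/2^L}$ has degree $2^L$, since $X^{2^L}-2$ is irreducible by Eisenstein's criterion. □

# 4 Conclusion

The precision assumption behind the $\Sigma_2^P$ bound for Counter-Attack can be removed in the $L_1$ and $L_\infty$ norms. In the Euclidean norm it can be removed exactly when $\exists\mathbb R\subseteq\Sigma_2^P$, and the usual argument by short fooling examples fails unconditionally. Decision trees show that the limit of one level between running and fooling a defense also fails over the reals, unless $\exists\mathbb R=NP$.

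Our reductions use the curvature of both the attacker's ball and the defender's ball. We leave open the complexity of an $L_\infty$ attacker against Euclidean CA, as well as the exact complexity for the remaining $L_p$ norms.

# Bibliography

[1] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. *Journal of the ACM*, 69(1), 2022.

[2] M. Abrahamsen, L. Kleist, and T. Miltzow. Training neural networks is ∃ℝ-complete. *NeurIPS*, 2021.

[3] S. Basu, R. Pollack, and M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. *Journal of the ACM*, 43(6), 1996.

[4] S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. *Journal of Symbolic Computation*, 45(12), 2010.

[5] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, and S. Weber. Training fully connected neural networks is ∃ℝ-complete. *NeurIPS*, 2023.

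[6] J. Canny. Some algebraic and geometric computations in PSPACE. *STOC*, 1988.

[7] H. Fournier and P. Koiran. Lower bounds are not easier over the reals: Inside PH. *ICALP*, 2000.

[8] T. Hamm, L. Meijer, T. Miltzow, and S. Patro. Oracle separations for RPH. arXiv:2502.09279, 2025.

[9] D. Maragno, J. Kurtz, T. E. Röber, R. Goedhart, Ş. İ. Birbil, and D. den Hertog. Finding regions of counterfactual explanations via robust optimization. *INFORMS Journal on Computing*, 2024.

[10] S. Marro. *Asymmetries in Adversarial Settings*. Laurea thesis, Università di Bologna, 2022.

[11] S. Marro and M. Lombardi. Computational asymmetries in robust classification. *ICML*, 2023. arXiv:2306.14326.

[12] T. Miltzow and R. F. Schmiermann. On classifying continuous constraint satisfaction problems. *FOCS*, 2021.

[13] OpenAI. Existential–universal real sentences in the counting hierarchy. Preprint, github.com/openai/math, 2026.

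[14] M. Schaefer, J. Cardinal, and T. Miltzow. The existential theory of the reals as a complexity class: A compendium. arXiv:2407.18006, 2024.

[15] M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory of Computing Systems*, 60(2), 2017.

[16] E. D. Sontag. Real addition and the polynomial hierarchy. *Information Processing Letters*, 20(3), 1985.

[17] A. Wurm. Complexity of reachability problems in neural networks. *Reachability Problems*, 2023.

[18] A. Wurm. Security properties of neural networks as decision problems. arXiv:2609.39768, 2026.
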